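\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\Hbar}{\overline{H}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\topr}{\stackrel{\mathrm{P}}{\longrightarrow}}
\newcommand{\todr}{\stackrel{\mathrm{D}}{\longrightarrow}}
\newcommand{\sh}{\widehat\sigma}
\newcommand{\Vh}{\widehat V}
\newcommand{\Rh}{\widehat R}
\newcommand{\CC}{\mathcal C}
\newcommand{\KK}{\mathcal K}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\GG}{\mathcal G}
\title{Optimal Monotone Tests for Sufficient Follow-up\\ in Accumulating Survival Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Tests for sufficient follow-up are calibrated for a single analysis, but survival data are reanalysed as they accumulate, and the verdict can then reverse. We study how soon follow-up can be declared sufficient by a monotone test, one whose declaration is never withdrawn. The $Q_n$ test, applied continuously, makes a false declaration with probability tending to 1. An exact identity, valid for every sample size, hazard and recruitment pattern, bounds the power of all monotone tests. When the hazard before the cure time is known, it identifies a test that is most powerful, on average over the cure time, for all deadlines at once. We then construct a test that does not require the hazard, has guaranteed finite sample level over a nonparametric class, and attains the bound asymptotically. With steady recruitment and an abrupt cure time the optimal delay has order $\sqrt{(\log n)/n}$, and we find its limit distribution. If the hazard fades like a power instead, the logarithmic cost of monitoring falls to at most an iterated logarithm. Withdrawals may depend on the lifetimes.
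\end{abstract}

\noindent{\bf Keywords} Sufficient follow-up; cure model; staggered entry; sequential testing.

\section{Introduction}\label{intro}
A level stretch at the end of a Kaplan--Meier curve suggests that part of the population is cured. It can be read in this way only if observation has gone on long enough for the susceptible individuals to fail. \citet{MZ94,MZ96} called this requirement sufficient follow-up and expressed it as $\tau_F\le\tau_G$, where $\tau_F$ and $\tau_G$ are the right extremes of the susceptible lifetime distribution and the censoring distribution. Reviews of the subject are in \citet{AVK} and \citet{MRSZ}.

The usual test is based on the statistic $Q_n$ of Maller and Zhou. \citet{MRS} found its exact distribution, and showed that $nQ_n$ is asymptotically geometric with parameter $1/4$ when follow-up is insufficient and the censoring distribution has a linear tail. Other procedures are due to \citet{Shen}, \citet{KY}, \citet{SO}, \citet{XEV} and \citet{YM}. These are all designed for an analysis at one fixed date.

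In a trial or a registry, however, $\tau_G$ grows with the calendar. An investigator who finds follow-up insufficient waits and looks again, and what is wanted is the date at which the waiting can end. \citet{KY} objected that $Q_n$ is not monotone as follow-up lengthens. \citet[Section 9]{MRS} replied that it need not be, since at each date it reflects the evidence then available. The exchange leaves three questions open. How much do the reversals matter? Is there a valid test that never reverses? If so, how much longer must it wait?

We answer these questions. Section \ref{secQ} shows that repeated use of $Q_n$ destroys its level, and finds the critical value that repairs it. Section \ref{secF} gives an exact bound on the power of every monotone test, and proves the finite sample validity of a new test $\sh$. Our main result, Theorem \ref{thA}, is that $\sh$ asymptotically attains the bound, although the bound applies even to tests that know the hazard. Section \ref{secP} treats hazards that fade gradually. Earlier work is discussed in Section \ref{disc}, and the proofs are in the Supplement.

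\section{Monotone Tests for Sufficient Follow-up}\label{secT}

\subsection{Notation and distributional setup}\label{ssD}
Calendar time $s$ is measured from the opening of recruitment. Individual $i\le n$ enters at time $e_i\ge0$, and $A_n(u)=\#\{i:e_i\le u\}$. The $e_i$ are arbitrary constants unless stated otherwise. We call time since entry \emph{age}.

The lifetime $T_i^*$ has distribution $F^*=pF$, where $F$ is proper with right extreme $\tau_F$, and $1-p$ is the cured proportion. The age at withdrawal is $D_i\le\infty$. The pairs $(T_i^*,D_i)$ are iid, but $T_i^*$ and $D_i$ may be dependent. Put $T_i=T_i^*\wedge D_i$, $C_i={\bf 1}(T_i^*\le D_i)$ and $\Hbar(t)=P(T_i>t)$. We assume that withdrawal has a bounded cause-specific hazard, and that failure has a cause-specific hazard $\lambda$:
\[
P(T_i\in\rmd t,\,C_i=1)=\lambda(t)\Hbar(t)\,\rmd t .
\]

At time $s$ individual $i$ has been followed up to age $(s-e_i)_+$, so that $\tau_G=s$. Let $(\FF_s)$ be the augmented filtration of the observations. Let $M(s)$ be the largest observed time and $M_u(s)$ the largest uncensored time at date $s$, with $M_u(s)=0$ if there is none. For a set $K$ of ages, $N_s(K)$ is the number of failures seen by time $s$ at ages in $K$. Put
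\[
Y_s(u)=\#\{i:T_i\ge u,\ e_i+u\le s\},\qquad \Lambda_s(K)=\int_KY_s(u)\lambda(u)\,\rmd u .
\]
The number at risk $Y_s(u)$ is nonincreasing in $u$.

The data are monitored over a period $I=[s_0,s_1]$ with $s_0>0$ and $\Hbar(s_1)>0$. We choose the unit of time so that $s_1-s_0=1$. A \emph{monotone test} is a stopping time $\sigma$ with values in $I\cup\{\infty\}$. It declares follow-up sufficient from time $\sigma$ onwards. It has \emph{level} $\alpha\in(0,1)$ over a class of distributions if $P(\sigma<\tau_F)\le\alpha$ throughout the class.

Some restriction on the class is unavoidable. Moving a mass $\varepsilon$ of $F$ beyond $s_1$ changes the law of the data by at most $n\varepsilon$, so a test valid for all $F$ stops with probability at most $\alpha$. We use one constraint, with a dimensionless constant $L\ge0$. The class $\CC(L)$ consists of the distributions for which, with $\theta_F=\tau_F\wedge s_1$,
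\begin{equation}\label{class}
t\mapsto \lambda(t)/(\theta_F-t)^L\quad\text{is nondecreasing on }[s_0,\theta_F).
\end{equation}
The hazard may thus rise in any manner, but may not fall faster than the $L$th power of the time remaining. Any hazard that is positive and Lipschitz on $[s_0,\theta_F]$ satisfies \eqref{class} for some $L$. So does such a function multiplied by $(\tau_F-t)^{\kappa-1}$, $\kappa>1$.

To describe an abrupt cure time, fix a hazard $\lambda$ with $\tau_F>s_1$ and write $P_\infty$ for the resulting law. For $\tau\in I$ let $P_\tau$ be the law when $\lambda$ is replaced by $\lambda{\bf 1}_{[0,\tau)}$, the withdrawal hazard being unchanged. With independent withdrawals this truncates $F$ at $\tau$, as in the power calculation of \citet{MRS}. Our limit theorems use the following conditions.
\begin{itemize}
\item[(A)] $\lambda$ is positive and Lipschitz on a neighbourhood of $I$.
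\item[(E)] For some $\gamma>0$ and all large $n$, $A_n(n^{-\gamma})\ge n^{2\gamma}$.
\item[(R)] The $e_i$ are iid and independent of the $(T_i^*,D_i)$. They have a density that is Lipschitz near 0 and takes the value $g_0>0$ there.
\end{itemize}
Condition (E) allows simultaneous entry, entry in irregular batches and very slow starts. Condition (R) describes steady recruitment. It implies (E) almost surely, and at each fixed date it gives the linear censoring tail assumed by \citet{MRS}. Under (R) we write
\[
\nu=\nu_n(\tau)=ng_0\lambda(\tau)\Hbar(\tau).
\]

\subsection{Test statistic and procedure}\label{ssF}
For $t\le s$ put
\begin{equation}\label{VR}
V(t,s)=\Lambda_s((t,s]),\quad \rho(t,s)=\int_t^se^{V(u,s)}\rmd u,\quad R(s)=\rho\big(M_u(s)\vee s_0,\,s\big).
\end{equation}
Here $V(t,s)$ is the number of failures that the hazard $\lambda$ predicts beyond age $t$. Under $P_\tau$ it is still computed with the untruncated $\lambda$. The statistic $R(s)$ measures how surprising the current level stretch is. If $\lambda$ were known we would use
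\[
\sigma_c=\inf\{s\in I:R(s)\ge c\},\qquad c>0,
\]
which is a rule of Shiryaev--Roberts type.

Our test replaces $V$ by a lower confidence bound. As with $Q_n$, the bound is obtained by counting failures in a window before the level stretch. Let $n\ge3$, and put
\[
\varepsilon_n=1/\log n,\qquad a_n=-\log\{1-(1-\varepsilon_n)\alpha\},\qquad J_n=\lceil2\log_2n\rceil .
\]
Let $\KK$ consist of the dyadic subintervals of $I$ of lengths $2^{-j}$, $0\le j\le J_n$. Let $\theta\in I$ be a trial value of $\theta_F$. For $K\in\KK$ with $K\subset[s_0,\theta]$, put $r_\theta(K)=(\theta-\inf K)/|K|$ and
\[
\ell_\theta(K,k)=\log\frac{3(J_n+1)\,r_\theta(K)^2k^2}{\varepsilon_n\alpha},\qquad k\ge1 .
\]
When $N_s(K)=k\ge1$ define the reduced count $N^-_{\theta,s}(K)=\big(\sqrt k-\sqrt{\ell_\theta(K,k)}\big)_+^2$. It is 0 when $N_s(K)=0$. For $s_0\le t\le s\le\theta$ let
\begin{equation}\label{Vhat}
\Vh_\theta(t,s)=\max_{K\in\KK,\ K\subset[s_0,t]}N^-_{\theta,s}(K)\,
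\frac{\int_t^sY_s(u)(\theta-u)^L\rmd u}{\int_KY_s(u)(\theta-u)^L\rmd u}.
\end{equation}
Terms with $N^-_{\theta,s}(K)=0$, and an empty maximum, count as 0. Finally set
\begin{align}
q_\theta(t)&=a_n\Big\{1-\varepsilon_n+\frac{\varepsilon_n}{(\theta-t+1/n)\log(n+1)}\Big\},\label{q}\\
\Rh_\theta(s)&=\int_{M_u(s)\vee s_0}^s\exp\Big\{\Vh_\theta(t,s)-\int_t^sq_\theta(u)\rmd u\Big\}q_\theta(t)\,\rmd t .\nonumber
\end{align}
The test stops when every value of $\theta$ not yet reached is contradicted by the data:
\begin{equation}\label{test}
\sh=\inf\{s\in I:\ \Rh_\theta(s)\ge1\ \text{for all}\ \theta\in[s,s_1]\}.
\end{equation}
The constant part of $q_\theta$ guards against level stretches that occur by chance, long before $\tau_F$. The other part guards against a hazard that is fading but has not yet vanished.

\section{Understanding $Q_n$ as Follow-up Is Extended}\label{secQ}
At date $s$, $nQ_n(s)$ is the number of uncensored observations in $[2M_u(s)-M(s),\,M_u(s))$. Under (R) the failures that determine it lie within about $n^{-1/2}$ of $s$. The statistic is therefore renewed about $\sqrt n$ times during the monitoring period, and each renewal is a fresh opportunity for error.

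\begin{theorem}\label{thQ}
Assume {\rm(A)} and {\rm(R)}, and put $b^*=1/(2\log(4/3))\approx1.738$.

\noindent{\bf Case 1:} Under $P_\infty$,
\[
\max_{s\in I}\ nQ_n(s)/\log n\topr b^* .
\]
Moreover, for each fixed $k\ge1$ there is $\delta>0$ such that, with probability tending to 1, the verdict ${\bf 1}(nQ_n(s)\ge k)$ changes at least $\delta\sqrt n$ times on $I$.

\noindent{\bf Case 2:} Let $\tau\in(s_0,s_1)$, $b>b^*$ and $\sigma_Q=\inf\{s\in I:nQ_n(s)\ge b\log n\}$. Under $P_\tau$, $\sigma_Q>\tau$ with probability tending to 1, and
\[
\frac{\nu(\sigma_Q-\tau)^2}{2\log n}\topr\frac b3 .
\]
\end{theorem}

\noindent{\bf Remark.} The geometric limit is correct at each single date. But an investigator who waits for a significant $Q_n$ will obtain one, with probability tending to 1, while follow-up is still insufficient. The objection of Klebanov and Yakovlev therefore has force once the date of analysis depends on the data.

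\section{Finite Sample Results}\label{secF}
The power of a monotone test is its chance of making a correct declaration by a deadline. The function $s\mapsto\rho(\tau,s)$ starts from 0 at $s=\tau$ and is continuous and strictly increasing. Each $x>0$ therefore defines a deadline, the time at which $\rho(\tau,s)$ reaches $x$, and this deadline is the same for all tests. Define
\[
\Pi(\sigma,x)=\int_IP_\tau\big(\tau\le\sigma<\infty,\ \rho(\tau,\sigma)\le x\big)\,\rmd\tau .
\]
We average over $\tau$ because a test can favour any one cure time by spending all of its error probability there.

\begin{theorem}[Exact power bound]\label{thE}
For every $n$, all entry times, every hazard $\lambda$, every monotone test $\sigma$ and every $x>0$,
\begin{equation}\label{ident}
\Pi(\sigma,x)=E_\infty\big[\min(x,R(\sigma));\ \sigma<\infty\big]\le x\,P_\infty(\sigma<\infty).
\end{equation}
For $\sigma=\sigma_c$ equality holds for all $x\le c$. Thus, among all monotone tests with $P_\infty(\sigma<\infty)\le P_\infty(\sigma_c<\infty)$, the test $\sigma_c$ has the greatest power for all $x\le c$ simultaneously. Under each $P_\tau$ it has stopped by the deadline $x=c$, if that deadline falls in $I$.
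\end{theorem}

In particular, a test of level $\alpha$ over any class containing $P_\infty$ satisfies $\Pi(\sigma,x)\le\alpha x$. The next theorem shows that $\sh$ is such a test.

\begin{theorem}[Finite sample level]\label{thL}
For every $n\ge3$, all entry times and every distribution in $\CC(L)$, we have $P(\sh<\tau_F)\le\alpha$.
\end{theorem}

\section{Asymptotic Distribution of the Stopping Time}\label{secA}
Put $c_\alpha=-1/\log(1-\alpha)$; for example, $c_{0.05}\approx19.5$. Our main result says that ignorance of the hazard costs nothing in the limit.

\begin{theorem}[Asymptotic optimality]\label{thA}
Assume {\rm(A)} and {\rm(E)}. Let $L$ be fixed, or let $L=L_n=o(\log\log n)$, and suppose that $P_\infty\in\CC(L)$ for large $n$. Then for every $\tau\in(s_0,s_1)\cup\{\infty\}$ and every $\varepsilon\in(0,1)$,
\begin{equation}\label{sand}
P_\tau\big(\sigma_{c_\alpha(1-\varepsilon)}\le\sh\le\sigma_{c_\alpha(1+\varepsilon)}\big)\to1 .
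\end{equation}
Moreover,
\begin{equation}\label{attain}
P_\infty(\sh<\infty)\to\alpha\qquad\text{and}\qquad \Pi(\sh,x)\to\alpha x\quad\text{for all }x\in(0,c_\alpha].
\end{equation}
\end{theorem}

Under steady recruitment the deadlines can be written out explicitly.

\begin{corollary}\label{cor}
Assume in addition {\rm(R)}, and let the cure time $\tau$ be drawn uniformly from $I$. Put
\[
b_n=\tfrac12\log\nu+\tfrac12\log\log\nu+\log c_\alpha .
\]
Then $P(\sh\ge\tau)\to\alpha c_\alpha$. Conditionally on $\sh\ge\tau$,
\begin{equation}\label{law}
b_n-\tfrac12\nu(\sh-\tau)^2\todr{\rm Exp}(1).
\end{equation}
Every sequence of monotone tests $\sigma^{(n)}$ with $P_\infty(\sigma^{(n)}<\infty)\le\alpha$ satisfies
\begin{equation}\label{lawlow}
\limsup_{n\to\infty}P\big(\sigma^{(n)}\ge\tau,\ \tfrac12\nu(\sigma^{(n)}-\tau)^2\le b_n-y\big)\le\alpha c_\alpha e^{-y},\qquad y\ge0,
\end{equation}
and $\sh$ attains this bound for every $y\ge0$.
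\end{corollary}

\noindent{\bf Remarks.} (i) The optimal delay is $\sqrt{(\log\nu)/\nu}$ to first order. At a single date $s$ the $Q_n$ test already has power tending to 1 when $\sqrt n(s-\tau)\to\infty$. Monotonicity thus costs a factor of order $\sqrt{\log n}$, and by \eqref{lawlow} no test avoids this cost.

(ii) By Theorem \ref{thQ}, the repaired $Q_n$ rule needs $\nu(\sigma_Q-\tau)^2/2$ to be at least $(b^*/3)\log n$ to first order. The optimum is $\frac12\log n$. The efficiency of $Q_n$ on this scale is therefore $3\log(4/3)\approx0.863$, and its delay is about $7.6\%$ longer than necessary.

(iii) If $L_n\to\infty$ with $L_n=o(\log\log n)$, no knowledge of $L$ is needed. The level is then guaranteed for large $n$ at every distribution in $\bigcup_L\CC(L)$, and Theorem \ref{thA} holds under (A) and (E) alone.

\section{Power When the Hazard Fades Gradually}\label{secP}
We now allow any hazard in $\CC(L)$, with $L$ fixed. The test is the same.

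\begin{theorem}\label{thG}
Let $\tau=\tau_F\in(s_0,s_1)$, and let $1/n\le d\le\min\{\tau-s_0,(s_1-\tau)/3\}$.

\noindent{\bf Part (i):} There are constants $C$ and $n_0$, depending only on $L$, $\alpha$, $\tau-s_0$ and $\Hbar(s_1)$, with the following property. If $n\ge n_0$, the distribution is in $\CC(L)$, and
\begin{equation}\label{cond}
d\,A_n(d)\,\lambda(\tau-h)\ge C\log\big((h/d)\log n\big)\quad\text{for all }h\in[d,\tau-s_0],
\end{equation}
then $P(\sh\le\tau+3d)\ge1-1/\log n$.

\noindent{\bf Part (ii):} If the distribution is in $\CC(L/2)$ and $\lambda(\tau-d)>0$, then every monotone test of level $\alpha$ over $\CC(L)$ satisfies
\[
P(\sigma<\tau+d)\le\alpha+A_n(2d)\Big\{\int_{\tau-d}^\tau\lambda(t)\rmd t+2d\lambda(\tau-d)\Big\}.
\]
\end{theorem}

Suppose, for example, that the distribution is in $\CC(L/2)$, that $\lambda(\tau-z)\asymp z^{\kappa-1}$ on $(0,\tau-s_0]$ with $\kappa>1$, and that $A_n(u)\asymp nu$ for $n^{-1/2}\le u\le1$. Since $\log x\le x^{\kappa-1}/(\kappa-1)$, Part (i) bounds the delay of $\sh$ by a multiple of
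\[
\big((\log\log n)/n\big)^{1/(\kappa+1)} .
\]
By Part (ii), no test has power much above $\alpha$ before a delay of order $n^{-1/(\kappa+1)}$, even if it looks only once. So the factor $\log n$, which is unavoidable for an abrupt cure time, is absent here. A fading hazard gives warning that the end is near, and this rules out most of the dates at which a level stretch could have arisen by chance.

\section{Dependent Censoring}\label{dep}
None of our results assumes that withdrawal is independent of the lifetime. If $F^*$ has density $f^*$, then
\[
\lambda(t)=f^*(t)\,P(D_1\ge t\mid T_1^*=t)/\Hbar(t).
\]
Suppose that $T_1^*$ and $D_1$ have bounded densities, and that their copula has a positive, continuously differentiable density on the closed unit square. This covers the Frank copulas, and the Ali--Mikhail--Haq copulas with parameter in $(-1,1)$, used in the simulations of \citet{MRS}. The factor multiplying $f^*$ is then Lipschitz and bounded away from 0 on $[0,s_1]$. Hence \eqref{class} holds for some $L$ exactly when the same condition holds for $f^*$ for some $L$. The copula affects the test only through the required value of $L$.

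We do require that the law of $(T_i^*,D_i)$ does not depend on the date of entry. Calendar trends in survival are not covered.

\section{Discussion}\label{disc}
The tests of \citet{MZ94} and \citet{Shen}, and the calibration of $Q_n$ by \citet{MRS}, concern one analysis of the hypothesis $\tau_G<\tau_F$. \citet{XEV} reverse the hypotheses. \citet{YM} replace $\tau_F$ by a high quantile and assume a decreasing density in the tail. \citet{SO} and \citet{SAAT} assess follow-up through fitted parametric models, and the latter also estimate how much follow-up is needed. We know of no earlier procedure for sufficient follow-up that controls the error under continuous monitoring, and of no earlier sharp bound on the delay of such a procedure.

Several of our tools come from sequential analysis. Calendar time martingales for staggered entry go back to \citet{SS}, and \citet{tS} use martingales to monitor two-sample survival comparisons. The statistic $R(s)$ is that of \citet{Shi} and \citet{Rob}, for a change in age rather than in calendar time. Change of measure arguments for its optimality are in \citet{Pol} and \citet{PT}, and \citet{Boj} introduced a criterion based on the probability of timely detection. What makes \eqref{ident} exact for all deadlines is that no failures occur after the cure time, together with the choice of $\rho$ as the clock. Nonparametric sums of martingales over change times appear in \citet{SRR}. The penalty $\ell_\theta$ follows the multiscale idea of \citet{DS}.

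Some limitations should be stated. Sharp optimality is proved for abrupt cure times and on average over their position. For fading hazards a factor $\log\log n$ separates the two parts of Theorem \ref{thG}. The constants in \eqref{Vhat} were chosen to keep the proofs short, we have not studied the test by simulation, and it may be conservative in moderate samples. Finally, the distribution of the Kaplan--Meier estimate of $p$ at the random time $\sh$ remains to be found.

\appendix
\renewcommand{\thesection}{S}
\section{Supplement: Proofs}
The letters $C,C_1,\dots$ and $\delta,\delta_1,\dots$ denote positive constants that do not depend on $n$. We write whp for ``with probability tending to 1''. Ville's inequality states that a nonnegative right-continuous martingale with mean $\mu$ ever reaches $y$ with probability at most $\mu/y$.

\subsection{Two martingales}
The process $s\mapsto N_s(K)$ is a counting process with continuous compensator $\Lambda_s(K)$; see \citet[Chapters II and III]{ABGK}. Hence
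\begin{equation}\label{expm}
\exp\{\xi N_s(K)-(e^\xi-1)\Lambda_s(K)\},\qquad s\le s_1,
\end{equation}
is a martingale with mean 1 for each real $\xi$. Take $e^\xi=k/x$, passing to the limit if $k=0$. Since $k\log(k/x)-k+x\ge(\sqrt k-\sqrt x)^2$, Ville's inequality gives
\begin{equation}\label{dev}
\begin{split}
P(N_s(K)=k,\ \Lambda_s(K)\le x\text{ for some }s)&\le e^{-(\sqrt k-\sqrt x)^2},\qquad 0<x<k,\\
P(N_s(K)=k,\ \Lambda_s(K)\ge x\text{ for some }s)&\le e^{-(\sqrt k-\sqrt x)^2},\qquad x>k .
\end{split}
\end{equation}

Next, the likelihood at time $s$ depends on $\lambda$ through the product of its values at the observed failure ages, multiplied by $\exp\{-\int Y_s(u)\lambda(u)\rmd u\}$. So truncating $\lambda$ at $t\in I$ gives the likelihood ratio
\[
Z_t(s)={\bf 1}(M_u(s)\le t)\,e^{V(t,s)}
\]
on $\FF_s$, where $V(t,s)=0$ for $s\le t$. Under the untruncated law, $Z_t$ is a bounded martingale for $s\le s_1$. It equals 1 for $s\le t$ and has no upward jumps. Note that $R(s)=\int_{s_0}^sZ_t(s)\rmd t$. In particular $R$ is right-continuous, and $R(\sigma_c)=c$ when $\sigma_c<\infty$.

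\subsection{Proof of Theorem \ref{thE}}
For $B\in\FF_\sigma$ with $B\subset\{\sigma<\infty\}$, optional stopping gives $P_\tau(B)=E_\infty[Z_\tau(\sigma);B]$. By Fubini's theorem,
\[
\Pi(\sigma,x)=E_\infty\Big[\int_{M_u(\sigma)\vee s_0}^\sigma e^{V(\tau,\sigma)}\,{\bf 1}(\rho(\tau,\sigma)\le x)\,\rmd\tau;\ \sigma<\infty\Big].
\]
Substitute $y=\rho(\tau,\sigma)$, so that $\rmd y=-e^{V(\tau,\sigma)}\rmd\tau$. As $y$ ranges over $[0,R(\sigma)]$, the inner integral is $\min(x,R(\sigma))$. This proves \eqref{ident}. Equality for $\sigma_c$ follows from $R(\sigma_c)=c$. Under $P_\tau$ we have $M_u(s)\le\tau$, and so $R(s)\ge\rho(\tau,s)$ for $s\ge\tau$. This gives the last assertion. \qed

\subsection{Proof of Theorem \ref{thL}}
We may assume $\tau_F>s_0$. Put $\theta=\theta_F$. Let $\EE$ be the event that $N^-_{\theta,s}(K)\le\Lambda_s(K)$ for all $s\le s_1$ and all $K\in\KK$ with $K\subset[s_0,\theta]$. Among windows of a given length, the $i$th from the right has $r_\theta(K)\ge i$. So \eqref{dev} gives
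\[
P(\EE^c)\le\sum_K\sum_{k\ge1}e^{-\ell_\theta(K,k)}\le\frac{(\pi^2/6)^2}{3}\,\varepsilon_n\alpha\le\varepsilon_n\alpha .
\]
The function $\phi(u)=\lambda(u)/(\theta-u)^L$ is nondecreasing. Hence, for $K\subset[s_0,t]$ and $t<s\le\theta$,
\[
\Lambda_s(K)\le\phi(t)\int_KY_s(u)(\theta-u)^L\rmd u,\qquad V(t,s)\ge\phi(t)\int_t^sY_s(u)(\theta-u)^L\rmd u .
\]
It follows that
\begin{equation}\label{dom}
\Vh_\theta(t,s)\le V(t,s)\quad\text{on }\EE,\quad\text{for all }s_0\le t\le s\le\theta .
\end{equation}

Put $B(t)=\int_{s_0}^tq_\theta(u)\rmd u$. By \eqref{q}, $B(\theta)\le a_n$. The process
\[
W(s)=\int_{s_0}^\theta Z_t(s)\,q_\theta(t)e^{B(t)}\rmd t
\]
is a nonnegative martingale with mean $e^{B(\theta)}-1$. On $\EE$, splitting the integral at $s$ and using \eqref{dom},
\[
W(s)\ge e^{B(s)}\Rh_\theta(s)+e^{B(\theta)}-e^{B(s)},\qquad s_0\le s\le\theta .
\]
If $\sh<\tau_F$, then $\Rh_\theta(s)\ge1$ for some $s\le\theta$. On $\EE$ this forces $W$ to reach $e^{B(\theta)}$. By Ville's inequality that has probability at most $1-e^{-a_n}=(1-\varepsilon_n)\alpha$. Adding $P(\EE^c)$ completes the proof. \qed

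\subsection{Proof of Theorem \ref{thA}}
We first find the limiting size of $\sigma_c$.

\begin{lemma}\label{lemS}
Under {\rm(A)} and {\rm(E)}, $P_\infty(\sigma_c\le s)\to1-e^{-(s-s_0)/c}$ for all $s\in I$ and $c>0$.
\end{lemma}

\begin{proof}
Fix $r\in(s_0,s_1]$ and $0<\eta<r-s_0$. At least $n^{2\gamma}$ individuals enter by time $n^{-\gamma}$, and each has a fixed positive chance of failing at an age in $(r-\eta,r-\eta/2]$. So whp $M_u(r)>r-\eta$. In that case $R(r)=\int_{r-\eta}^rZ_t(r)\rmd t$, and this integral has mean $\eta$. Since $\eta$ is arbitrary, $R(r)\topr0$.

The process $R(r)-(r-s_0)=\int_IZ_t(r)\rmd t-1$ is a bounded martingale. Apply the product rule to $e^{(r-s_0)/c}(1-R(r)/c)$, which vanishes at $r=\sigma_c$, and stop at $\sigma_c\wedge s$. This gives
\[
e^{(s-s_0)/c}E_\infty\big[1-R(s)/c;\ \sigma_c>s\big]=1-c^{-2}E_\infty\int_{s_0}^{\sigma_c\wedge s}e^{(r-s_0)/c}R(r)\,\rmd r .
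\]
Before $\sigma_c$ we have $0\le R\le c$, so bounded convergence finishes the proof.
\end{proof}

Put $\ell=7\log n$. For large $n$ it exceeds every $\ell_\theta(K,k)$ with $k\le n$. Let $\GG$ be the event that both of the following hold:
\begin{itemize}
\item $\sqrt{N_s(K)}\ge\sqrt{\Lambda_s(K)}-\sqrt\ell$ for all $K\in\KK$ and all $s\le s_1$;
\item at least $\frac12\Hbar(s_1)n^{2\gamma}$ individuals have $e_i\le n^{-\gamma}$ and $T_i>s_1$.
\end{itemize}
There are at most $4n^2$ windows. By \eqref{dev} and a binomial tail bound, $P_\infty(\GG^c)=O(n^{-2})$.

\begin{lemma}\label{lemK}
Fix $\varepsilon,\eta>0$ and put $\sigma^*=\sigma_{c_\alpha(1+\varepsilon)}$. For all large $n$, on $\GG\cap\{s_0+\eta\le\sigma^*<\infty\}$ we have $\sh\le\sigma^*$.
\end{lemma}

\begin{proof}
Write $s=\sigma^*$, $m=M_u(s)\vee s_0$, $d=s-m$, $Y=Y_s$ and $V(t)=V(t,s)$. Then $R(s)=c_\alpha(1+\varepsilon)$. We must show that $\Rh_\theta(s)\ge1$ for every $\theta\in[s,s_1]$. All the estimates below are uniform in $\theta$ and over the event considered.

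\emph{Step 1: the size of the level stretch.} On $\GG$ we have $Y(u)\ge\delta n^{2\gamma}$ for $u\le s-n^{-\gamma}$. If $d\ge3n^{-\gamma}$, this gives $R(s)\ge n^{-\gamma}\exp(\delta_1n^\gamma)$, which is impossible for large $n$. So $d<3n^{-\gamma}$. Since $0\le-V'(t)\le Cn$,
\begin{equation}\label{LRb}
e^{V(m)}\le1+CnR(s).
\end{equation}
This bound does not use $\GG$, and it gives $V(m)\le\log n+O(1)$. Also $R(s)\le de^{V(m)}$, so $V(m)\ge\gamma\log n-O(1)$. As $V(m)\le Cnd$, we get $d\ge\delta\ell/n$. Finally, $\int_m^sq_\theta\le a_n(d+\varepsilon_n)\to0$, so the factor $\exp(-\int_t^sq_\theta)$ in $\Rh_\theta(s)$ is $1-o(1)$.

\emph{Step 2: a lower bound for $\Vh_\theta$.} Let $t\in[m,s]$ and $4n^{-2}\le h\le\eta/2$. The interval $[t-h,t]$ contains some $K\in\KK$ with $|K|\ge h/4$. As $Y$ is nonincreasing, $\Lambda_s(K)\ge\delta hY(t)$. On $\GG$,
\[
N^-_{\theta,s}(K)\ge\big(\sqrt{\Lambda_s(K)}-2\sqrt\ell\big)_+^2 .
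\]
Moreover
\[
\int_KY(u)(\theta-u)^L\rmd u\le(\theta-t+h)^L\Lambda_s(K)\big/\min_K\lambda .
\]
By (A), $\min_K\lambda\ge(1-C(h+d))\lambda(u)$ for $u\in[t,s]$. Therefore
\begin{equation}\label{star}
\begin{split}
\Vh_\theta(t,s)\ge{}&\Big(1-C\sqrt{\frac{\ell}{hY(t)}}\Big)_+^2\big(1-C(h+d)\big)\\
&\times\int_t^sY(u)\lambda(u)\Big(\frac{\theta-u}{\theta-t+h}\Big)^L\rmd u .
\end{split}
\end{equation}
By Step 1, the values of $h$ used below are admissible for large $n$.

\emph{Step 3: the case $\theta-s\ge d\ell^8$.} If $V(t)\ge1$ then $Y(t)\ge\delta/d$. Taking $h=d\ell^4$ in \eqref{star} gives
\[
\Vh_\theta(t,s)\ge(1-O(\ell^{-3/2}))V(t)\ge V(t)-o(1).
\]
The values of $t$ with $V(t)<1$ contribute at most $ed=o(1)$ to $R(s)$. Since $q_\theta\ge a_n(1-\varepsilon_n)\to1/c_\alpha$, we obtain $\Rh_\theta(s)\ge1+\varepsilon-o(1)$.

\emph{Step 4: the case $\theta-s<d\ell^8$.} Now the second term of \eqref{q} gives $q_\theta\ge\delta/(d\ell^{10})$ on $[m,s]$. It suffices to prove that
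\begin{equation}\label{goal}
\frac1{d\ell^{10}}\int_m^se^{\Vh_\theta(t,s)}\rmd t\to\infty .
\end{equation}
The ratio raised to the power $L$ in \eqref{star} increases with $\theta$, so we may replace $\theta$ by $s$ there. Put $t_1=m+d/\ell^2$.

Suppose first that $V(t_1)\ge\frac\gamma2\log n$. For $t\in[m,t_1]$ we then have $Y(t)\ge\delta\ell/d$. Take $h=C_1d$, with $C_1$ so large that the first factor in \eqref{star} is at least $1/2$. As $Y$ is nonincreasing, the first half of $[t,s]$ carries a fixed fraction of $V(t)$. On that half the ratio is at least $\delta_2=1/(4+4C_1)$. Hence
\[
\Vh_\theta(t,s)\ge\delta\,\delta_2^L\log n=(\log n)^{1-o(1)}
\]
on an interval of length $d/\ell^2$. This gives \eqref{goal}.

Suppose instead that $V(t_1)<\frac\gamma2\log n$. Let $S=\{t\in[m,s]:V(t)\ge\frac{3\gamma}4\log n\}$, a subset of $[m,t_1]$. The rest of $[m,s]$ contributes at most $dn^{3\gamma/4}=o(1)$ to $R(s)$, so $\int_Se^{V(t)}\rmd t\ge c_\alpha$ for large $n$. For $t\in S$,
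\[
Y(t)\ge\delta\,\frac{V(t)-V(t_1)}{t_1-t}\ge\delta_3\,\ell^3/d .
\]
Take $h=d/\ell$ in \eqref{star} and keep only the integral over $[t,t_1]$, where the ratio is $1-O(1/\ell)$. Since $V(t)\le\log n+O(1)$, we find
\[
\Vh_\theta(t,s)\ge(1-o(1))\big(V(t)-V(t_1)\big)\ge V(t)-\big(\tfrac\gamma2+o(1)\big)\log n .
\]
As $d<3n^{-\gamma}$, the left side of \eqref{goal} is at least $n^{\gamma/2-o(1)}$.
\end{proof}

We now prove the theorem, beginning with the upper inequality in \eqref{sand}. Let $0<\eta<\tau-s_0$. The event $B=\{s_0+\eta\le\sigma^*<\infty,\ \sh>\sigma^*\}$ belongs to $\FF_{\sigma^*}$, and by Lemma \ref{lemK} it is contained in $\GG^c$. By \eqref{LRb}, $Z_\tau(\sigma^*)\le Cn$ for $\tau\in I$. Hence
\[
P_\tau(B)\le CnP_\infty(\GG^c)\to0,
\]
and the same bound holds for $\tau=\infty$. The laws $P_\tau$ and $P_\infty$ agree up to time $\tau$. So by Lemma \ref{lemS}, $\limsup P_\tau(\sigma^*<s_0+\eta)\le\eta/c_\alpha$. Letting $\eta\downarrow0$ proves that $P_\tau(\sh\le\sigma^*)\to1$.

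Apply this under $P_\infty$ with $\varepsilon$ arbitrarily small, and use Lemma \ref{lemS} again. For $0<\eta<1$ we get
\begin{equation}\label{early}
\liminf_{n\to\infty}P_\infty(\sh<s_1-\eta)\ge1-e^{-(1-\eta)/c_\alpha}.
\end{equation}
The right side tends to $\alpha$ as $\eta\downarrow0$, while Theorem \ref{thL} gives $P_\infty(\sh<\infty)\le\alpha$. Thus $P_\infty(\sh<\infty)\to\alpha$. It also follows that
\begin{equation}\label{late}
\lim_{\eta\downarrow0}\limsup_{n\to\infty}P_\tau(s_1-\eta\le\sh<\infty)=0
\end{equation}
for $\tau=\infty$. For finite $\tau$, the calculation in Step 1 shows that $\rho(\tau,\tau+3n^{-\gamma})\topr\infty$ under $P_\tau$. So whp $\sh\le\sigma^*\le\tau+3n^{-\gamma}$, and \eqref{late} holds in this case too.

For the lower inequality, take $\theta=s_1$ and define $\EE$ as in the proof of Theorem \ref{thL}, using the untruncated $\lambda$. Under $P_\tau$ the true compensators are no larger than the $\Lambda_s(K)$. So $P_\tau(\EE^c)\le\varepsilon_n\alpha$ for every $\tau$, and \eqref{dom} holds on $\EE$. For $t\le s_1-\eta$ we have $q_{s_1}(t)\le1/c_\alpha+o(1)$. Hence on $\EE$,
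\[
\Rh_{s_1}(s)\le(1/c_\alpha+o(1))R(s),\qquad s\le s_1-\eta .
\]
By the right-continuity of $R$, for large $n$,
\begin{equation}\label{Rlow}
R(\sh)\ge c_\alpha(1-\varepsilon)\quad\text{on }\EE\cap\{\sh<s_1-\eta\}.
\end{equation}
Together with \eqref{late}, this completes the proof of \eqref{sand}.

Finally, \eqref{ident} and \eqref{Rlow} give
\[
\min\{x,c_\alpha(1-\varepsilon)\}\,P_\infty(\EE,\ \sh<s_1-\eta)\le\Pi(\sh,x)\le\alpha x .
\]
Use \eqref{early} and let $\varepsilon,\eta\downarrow0$ to obtain \eqref{attain}. \qed

\subsection{Proof of Corollary \ref{cor}}
Theorem \ref{thA} applies conditionally on almost every sequence of entry times. The identity \eqref{ident} may be averaged over the entry times.

Fix $\tau\in(s_0,s_1)$, work under $P_\tau$, and put $w=n^{-2/5}$. For $\tau\le u\le s\le\tau+w$, the number $Y_s(u)$ lies between the counts $\#\{i:e_i\le s-u,\ T_i\ge r\}$ for $r=\tau+w$ and $r=\tau$. By (R) and the maximal inequality for an empirical distribution function, both counts equal
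\[
ng_0\Hbar(\tau)(s-u)+O_P(\sqrt{nw}+nw^2),
\]
uniformly in $u$ and $s$. Also $\lambda(u)=\lambda(\tau)+O(w)$. Integrating gives
\[
V(t,s)=\tfrac12\nu(s-t)^2+O_P(\sqrt n\,w^{3/2}+nw^3)=\tfrac12\nu(s-t)^2+o_P(1),
\]
uniformly for $\tau\le t\le s\le\tau+w$. Define $z$ by $\frac12\nu z^2=b_n-y$, where $y$ is any fixed real number. Then
\[
\rho(\tau,\tau+z)=(1+o_P(1))\int_0^ze^{\nu u^2/2}\rmd u=(1+o_P(1))\frac{e^{\nu z^2/2}}{\nu z}\topr c_\alpha e^{-y}.
\]
Integrate over $\tau$. For any test $\sigma$ and any $\varepsilon\in(0,1)$, the probability in \eqref{lawlow} lies, up to $o(1)$, between the two values $\Pi(\sigma,(1\pm\varepsilon)c_\alpha e^{-y})$. So \eqref{ident} proves \eqref{lawlow}, and \eqref{attain} shows that $\sh$ attains the bound.

By \eqref{sand} and Lemma \ref{lemS},
\[
P(\sh\ge\tau)\to\int_0^1e^{-u/c_\alpha}\rmd u=\alpha c_\alpha .
\]
Dividing by this limit gives \eqref{law}. \qed

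\subsection{Proof of Theorem \ref{thG}}
\emph{Part (i).} Put $s=\tau+3d$ and $A=\frac12\Hbar(s_1)A_n(d)$. By \eqref{class},
\begin{equation}\label{half}
\lambda(u)\ge2^{-L}\lambda(\tau-h)\qquad\text{for }u\in[\tau-h,\tau-h/2].
\end{equation}
With $h=d$ this gives $d\lambda(\tau-d)\le2^{L+1}\log(1/\Hbar(s_1))$. So \eqref{cond} makes $A_n(d)$ a large multiple of $\log\log n$ when $C$ is large. By a binomial tail bound, with probability at least $1-(\log n)^{-2}$, at least $A$ individuals have $e_i\le d$ and $T_i>s_1$. Then $Y_s(u)\ge A$ for all $u\le\tau+2d$.

At most $8(J_n+1)$ windows $K\in\KK$ satisfy $K\subset[\tau-8|K|,\tau]$. Apply Ville's inequality to \eqref{expm} with $\xi=-1$. With probability $1-O((\log n)^{-2})$, all these windows satisfy
\[
N_s(K)\ge\tfrac12\Lambda_s(K)-3\log\log n .
\]
We work on the intersection of these two events.

Let $\theta\in[s,s_1]$. Put $D=\theta-\tau\in[3d,1]$ and $h=\min(D,\tau-s_0)$, so that $h\ge d$ and $h\ge(\tau-s_0)D$. Choose $K\in\KK$ inside $[\tau-h,\tau-h/2]$ with $|K|\ge h/8$. It is one of the windows just considered, and $r_\theta(K)\le16/(\tau-s_0)$. Hence $\ell_\theta(K,k)\le C_1\log\log n+2\log k$. By \eqref{half} and \eqref{cond},
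\[
\Lambda_s(K)\ge2^{-L-3}Ah\lambda(\tau-h)\ge\delta C\log\log n ,
\]
where $\delta$ does not depend on $C$. For $C$ large it follows that $N_s(K)\ge\Lambda_s(K)/4$ and $\ell_\theta(K,N_s(K))\le N_s(K)/4$. Therefore $N^-_{\theta,s}(K)\ge\Lambda_s(K)/16$.

For $t\in[\tau,\tau+d]$, restricting the first integral to $[\tau+d,\tau+2d]$,
\[
\int_t^sY_s(u)(\theta-u)^L\rmd u\ge Ad(D/3)^L,\qquad
\int_KY_s(u)(\theta-u)^L\rmd u\le\frac{(4D)^L\Lambda_s(K)}{\lambda(\tau-h)} .
\]
Thus
\[
\Vh_\theta(t,s)\ge\frac{Ad\,\lambda(\tau-h)}{16\cdot12^L}\ge\delta_1C\log\big((h/d)\log n\big).
\]
We also have $M_u(s)\le\tau$, $q_\theta(t)\ge\delta_2/(D\log^2n)$ and $\exp(-\int_t^sq_\theta)\ge1-\alpha$. Consequently
\[
\Rh_\theta(s)\ge\delta_3\,\frac{d}{h\log^2n}\big((h/d)\log n\big)^{\delta_1C}.
\]
This exceeds 1 for all $\theta$ when $C$ and $n$ are large. So $\sh\le s$.

\emph{Part (ii).} Define $\widetilde\lambda=\lambda$ on $[0,\tau-d]$, $\widetilde\lambda=\lambda(\tau-d)$ on $(\tau-d,\tau+d)$, and $\widetilde\lambda=0$ thereafter. Keep the withdrawal hazard unchanged. For $t\le\tau-d$,
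\[
\frac{L/2}{\tau-t}\le\frac L{\tau+d-t}.
\]
So $\widetilde\lambda$ satisfies \eqref{class} with right extreme $\tau+d$, and under $\widetilde\lambda$ the event $\{\sigma<\tau+d\}$ has probability at most $\alpha$. Only the $A_n(2d)$ earliest entrants can be observed beyond age $\tau-d$ before time $\tau+d$. For each of them, the histories under the two hazards can be coupled so as to differ with probability at most $\int|\lambda-\widetilde\lambda|$. This integral is at most $\int_{\tau-d}^\tau\lambda+2d\lambda(\tau-d)$, which gives the result. \qed

\subsection{Proof of Theorem \ref{thQ}}
Represent each failure by the point $(e_i,T_i)$. Let $N(s,x)$ be the number of these points in the triangle
\[
\Delta(s,x)=\{(e,t):e\ge0,\ t\ge s-x,\ e+t\le s\}.
\]
Under $P_\infty$ its mean is $(1+o(1))\nu_n(s)x^2/2$ as $x\to0$, uniformly for $s$ near $I$. Put $X(s)=s-M_u(s)$ and $u_n=\sqrt{(\log n)/n}$. Whp some individual has $e_i\le n^{-3/4}$ and $T_i>s_1$. Then $s-n^{-3/4}\le M(s)\le s$ on $I$, and so
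\begin{equation}\label{Qs}
N\big(s,2X(s)-n^{-3/4}\big)-1\le nQ_n(s)\le N\big(s,2X(s)\big),\qquad s\in I .
\end{equation}

\emph{Case 1, upper bound.} Let $b>b^*$ and $k=\lceil b\log n\rceil$. Each $\Delta(s,Cu_n)$ contains one of $O(1/u_n)$ fixed triangles of comparable size. Likewise each $\Delta(s,2\delta u_n)$ is contained in one of $O(1/u_n)$ fixed triangles of comparable size. For $C$ large and $\delta$ small, binomial tail bounds therefore give, whp, $X(s)\le Cu_n$ and $N(s,2\delta u_n)<k$ for all $s\in I$. So $nQ_n(s)\ge k$ forces $\delta u_n\le X(s)\le Cu_n$.

Use a grid of mesh $z=\eta u_n$, with $\eta$ small. Choose grid values $s'$ and $x'$ with $s'\le s<s'+z$ and $s'-x'\in(M_u(s),M_u(s)+z]$. If $nQ_n(s)\ge k$, then $\Delta(s',x')$ is empty, while $\Delta(s'+z,2x'+5z)$ contains at least $k$ points. The first triangle lies inside the second and has a fraction $\frac14-O(\eta)-o(1)$ of its probability. Conditioning on the number of points in the larger triangle, this event has probability at most $(\frac34+O(\eta)+o(1))^k$. There are $O(\sqrt n)$ pairs $(s',x')$, and $b\log(4/3)>\frac12$. For small $\eta$ the total probability therefore tends to 0.

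\emph{Case 1, lower bound.} Let $0<b<b^*$ and $k=\lceil b\log n\rceil$. Choose dates $r_j\in I$, spaced $Cu_n$ apart, and define $x_j$ by $\nu_n(r_j)x_j^2/2=k/4$. For large $C$ the triangles $\Delta(r_j,2x_j)$ are disjoint, and their union has probability $O(u_n)$. The total variation distance between ${\rm Bin}(n,q)$ and ${\rm Poisson}(nq)$ is at most $q$ \citep{BH}. So, with error $o(1)$, we may treat the points in this union as a Poisson process.

The events
\[
\{N(r_j,x_j)=0,\ N(r_j,2x_j-n^{-3/4})=k+1\}
\]
are then independent. By Stirling's formula each has probability
\[
e^{-(1+o(1))k}\,\frac{((3+o(1))k/4)^{k+1}}{(k+1)!}=n^{-b\log(4/3)+o(1)} .
\]
There are $n^{1/2-o(1)}$ of them, so whp one occurs. By \eqref{Qs} it gives $nQ_n(r_j)\ge k$.

For fixed $k$, repeat this construction with $x_j=n^{-1/2}$ and spacing $3n^{-1/2}$. The event displayed above now has probability bounded away from 0. So does the event $\{N(r_j,x_j)=N(r_j,2x_j)=1\}$, on which $nQ_n(r_j)=0$. Applying the law of large numbers to disjoint pairs of consecutive dates gives $\delta\sqrt n$ changes of verdict.

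\emph{Case 2.} Up to time $\tau$ the law of the data is that of Case 1, so whp $\sigma_Q>\tau$. For all $s\ge\tau$,
\[
0\le\tau-M_u(s)\le\tau-M_u(\tau)=O_P(n^{-1/2})=o_P(u_n).
\]
Fix $\eta>0$. By \eqref{Qs}, whp $nQ_n(\tau+x)$ lies between $N(\tau+x,2x-\eta u_n)-1$ and $N(\tau+x,2x+\eta u_n)$ for all $x\in[0,s_1-\tau]$. Both bounds are nondecreasing in $x$. Under $P_\tau$ there are no failures beyond age $\tau$, so for $x=yu_n$ with $y>\eta$ fixed, the two counts have means
\[
\big(\tfrac32y^2+O(\eta)+o(1)\big)\,\nu u_n^2 .
\]
These means tend to infinity, so the counts are asymptotic to them in probability. Letting $\eta\downarrow0$ gives $\frac32\nu(\sigma_Q-\tau)^2/\log n\topr b$, as required. \qed

\begin{thebibliography}{99}\small
\bibitem[Amico and Van Keilegom(2018)]{AVK} Amico, M. and Van Keilegom, I. (2018). Cure models in survival analysis. \emph{Annu. Rev. Stat. Appl.} 5, 311--342.
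\bibitem[Andersen et al.(1993)]{ABGK} Andersen, P.K., Borgan, {\O}., Gill, R.D. and Keiding, N. (1993). \emph{Statistical Models Based on Counting Processes}. Springer.
\bibitem[Barbour and Hall(1984)]{BH} Barbour, A.D. and Hall, P. (1984). On the rate of Poisson convergence. \emph{Math. Proc. Cambridge Philos. Soc.} 95, 473--480.
\bibitem[Bojdecki(1979)]{Boj} Bojdecki, T. (1979). Probability maximizing approach to optimal stopping and its application to a disorder problem. \emph{Stochastics} 3, 61--71.
\bibitem[D\"umbgen and Spokoiny(2001)]{DS} D\"umbgen, L. and Spokoiny, V.G. (2001). Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29, 124--152.
\bibitem[Klebanov and Yakovlev(2007)]{KY} Klebanov, L.B. and Yakovlev, A.Y. (2007). A new approach to testing for sufficient follow-up in cure-rate analysis. \emph{J. Statist. Plann. Inference} 137, 3557--3569.
\bibitem[Maller et al.(2021)]{MRS} Maller, R., Resnick, S. and Shemehsavar, S. (2021). Exact and asymptotic tests for sufficient followup in censored survival data. arXiv:2109.02817.
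\bibitem[Maller et al.(2024)]{MRSZ} Maller, R., Resnick, S., Shemehsavar, S. and Zhao, M. (2024). Mixture cure model methodology in survival analysis: some recent results for the one-sample case. \emph{Statist. Surv.} 18, 82--138.
\bibitem[Maller and Zhou(1994)]{MZ94} Maller, R.A. and Zhou, S. (1994). Testing for sufficient follow-up and outliers in survival data. \emph{J. Amer. Statist. Assoc.} 89, 1499--1506.
\bibitem[Maller and Zhou(1996)]{MZ96} Maller, R.A. and Zhou, X. (1996). \emph{Survival Analysis with Long-Term Survivors}. Wiley.
\bibitem[Pollak(1985)]{Pol} Pollak, M. (1985). Optimal detection of a change in distribution. \emph{Ann. Statist.} 13, 206--227.
\bibitem[Pollak and Tartakovsky(2009)]{PT} Pollak, M. and Tartakovsky, A.G. (2009). Optimality properties of the Shiryaev--Roberts procedure. \emph{Statist. Sinica} 19, 1729--1739.
\bibitem[Roberts(1966)]{Rob} Roberts, S.W. (1966). A comparison of some control chart procedures. \emph{Technometrics} 8, 411--430.
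\bibitem[Sellke and Siegmund(1983)]{SS} Sellke, T. and Siegmund, D. (1983). Sequential analysis of the proportional hazards model. \emph{Biometrika} 70, 315--326.
\bibitem[Selukar and Othus(2023)]{SO} Selukar, S. and Othus, M. (2023). RECeUS: ratio estimation of censored uncured subjects, a different approach for assessing cure model appropriateness in studies with long-term survivors. \emph{Stat. Med.} 42, 209--227.
\bibitem[Shen(2000)]{Shen} Shen, P.-S. (2000). Testing for sufficient follow-up in survival data. \emph{Statist. Probab. Lett.} 49, 313--322.
\bibitem[Shin et al.(2024)]{SRR} Shin, J., Ramdas, A. and Rinaldo, A. (2024). E-detectors: a nonparametric framework for sequential change detection. \emph{New England J. Statist. Data Sci.} 2, 229--260.
\bibitem[Shiryaev(1963)]{Shi} Shiryaev, A.N. (1963). On optimum methods in quickest detection problems. \emph{Theory Probab. Appl.} 8, 22--46.
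\bibitem[Silva-Resende et al.(2026)]{SAAT} Silva-Resende, L., Alves-Neto, D., Alvares, D. and Tomazella, V. (2026). A parametric framework for assessing and estimating sufficient follow-up time in cure models. arXiv:2608.11029.
\bibitem[ter Schure et al.(2020)]{tS} ter Schure, J., P\'erez-Ortiz, M.F., Ly, A. and Gr\"unwald, P. (2020). The anytime-valid logrank test: error control under continuous monitoring with unlimited horizon. arXiv:2011.06931.
\bibitem[Xie et al.(2023)]{XEV} Xie, P., Escobar-Bach, M. and Van Keilegom, I. (2023). Testing for sufficient follow-up in censored survival data by using extremes. arXiv:2309.00868.
\bibitem[Yuen and Musta(2024)]{YM} Yuen, T.P. and Musta, E. (2024). Testing for sufficient follow-up in survival data with a cure fraction. arXiv:2403.16832.
\end{thebibliography}

\end{document}
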